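# A Short Proof of the Integral Representation by Heaviside Perceptrons and of the Bound on Variation with Respect to Half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Kůrková, Kainen and Kreinovich that represents a compactly supported $\mathcal C^d$ function of an odd number $d$ of variables as an integral of Heaviside perceptrons. The proof applies the fundamental theorem of calculus along a ray, differentiates the result $d-1$ times, and averages over rotations. It needs no distributions, Fourier transform, Radon inversion or Green's function. A direct Riemann sum then gives the estimate of variation with respect to half-spaces, and with it the approximation rate $\mathcal O(1/\sqrt n)$.

**Keywords.** integral representation, Heaviside perceptrons, variation with respect to half-spaces, rates of approximation, Radon transform

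## 1 Introduction

The number of hidden units that a feedforward network needs to approximate a function can often be estimated by first writing the function as a network with infinitely many units. Jones (1992) and Barron (1993) showed that every element of the closed convex hull of a bounded subset of a Hilbert space is within $\mathcal O(1/\sqrt n)$ of a convex combination of $n$ elements of that subset. For perceptrons, the constant in this estimate is governed by the *variation with respect to half-spaces* of Barron (1992).

Kůrková, Kainen and Kreinovich (1997), cited below as KKK, estimated this variation by means of two theorems. Their Theorem 4.1 represents each compactly supported $f\in\mathcal C^d(\mathbb R^d)$, $d$ odd, as an integral of Heaviside perceptrons. Their Theorem 3.5 bounds the variation of such an integral by the $\mathcal L_1$-norm of its weight function.

The difficulty lies in the representation. KKK deduced it from the decomposition of the delta distribution into plane waves, quoted from Courant and Hilbert (1962). Ito (1991) had obtained a related formula from the inversion of the Radon transform. Kainen, Kůrková and Vogt (2000, 2010) later gave a proof based on a Green's function for the iterated Laplacian. The representation can also be derived from Fourier inversion, or by the mean value method of Radon (1917), which leads to an integral equation of Abel type.

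In this paper we prove both theorems at full strength from calculus alone. The main observation concerns a radial function $g$. The integral $\int_0^\infty(\partial_1g)(ry)\,dr$ depends on $g$ only through $g(0)$. Each differentiation with respect to $y_1$ produces a factor $r$, so $d-1$ differentiations produce exactly the Jacobian $r^{d-1}$ of polar coordinates. Hence the integral of $\partial_1^dg$ over the half-space $y_1\le0$ is a fixed multiple of $g(0)$. When $g$ is the average of $f$ over rotations about a point, this is the representation at that point.

Section 2 treats variation with respect to half-spaces, section 3 the integral representation, and section 4 rates of approximation. Section 5 compares the argument with earlier ones. All proofs are in section 6.

## 2 Variation with respect to half-spaces

Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ for $t<0$. The unit sphere $S^{d-1}\subset\mathbb R^d$ carries its surface measure $de$, of total mass $\omega_d=2\pi^{d/2}/\Gamma(d/2)$. On $S^0$ this is counting measure.

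For a compact set $J\subset\mathbb R^d$ and $B\ge0$, let $\mathcal G(B,J)$ be the set of functions $x\mapsto v\,\vartheta(e\cdot x+b)$ on $J$ with $e\in S^{d-1}$, $b\in\mathbb R$ and $|v|\le B$. Its convex hull consists of the finite sums
$$\sum_i v_i\,\vartheta(e_i\cdot x+b_i),\qquad \sum_i|v_i|\le B.$$
Writing $cl$ for closure in the supremum norm on $J$, the *variation of $f$ on $J$ with respect to half-spaces* is
$$V(f,J)=\inf\{B\ge 0;\ f|_J\in cl\,conv\,\mathcal G(B,J)\}.$$
It bounds from above the variations defined with $\mathcal L_p$-closures.

The following is Theorem 3.5 of KKK, where $w$ is also assumed to be continuous and compactly supported.

**Theorem 2.1** *Let $d$ be a positive integer, $J\subset\mathbb R^d$ be compact and $w\in\mathcal L_1(S^{d-1}\times\mathbb R)$. Suppose that for all $x\in J$*
$$f(x)=\int_{S^{d-1}}\int_{\mathbb R}w(e,b)\,\vartheta(e\cdot x+b)\,db\,de.$$
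*Then $f\in cl\,conv\,\mathcal G(\|w\|_1,J)$. In particular, $V(f,J)\le\|w\|_1$.*

## 3 Integral representation theorem

Let $D_e^df$ denote the $d$-th derivative of $f$ in the direction $e$. Put
$$H_{eb}=\{y\in\mathbb R^d;\ e\cdot y+b=0\},\qquad w_f(e,b)=\int_{H_{eb}}D_e^df(y)\,dy.$$
If $f\in\mathcal C^d(\mathbb R^d)$ is compactly supported, then $w_f$ is continuous and compactly supported. The main result is Theorem 4.1 of KKK.

**Theorem 3.1** *Let $d$ be an odd positive integer and $f\in\mathcal C^d(\mathbb R^d)$ be compactly supported. Then for every $x\in\mathbb R^d$*
$$f(x)=a_d\int_{S^{d-1}}\int_{\mathbb R}w_f(e,b)\,\vartheta(e\cdot x+b)\,db\,de,\qquad a_d=\frac{(-1)^{(d-1)/2}}{2(2\pi)^{d-1}}.\tag{1}$$

KKK print $-a_d$ in front of the integral. The sign in (1) is the correct one: for $d=1$, each of the two directions $e=\pm1$ contributes $f(x)$. The discrepancy comes from their Lemma 7.5, where each derivative in $b$ should carry a minus sign, because increasing $b$ moves $H_{eb}$ in the direction $-e$. Their estimates involve only $|a_d|$ and are unaffected.

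Let $J^*$ be the closed set of those $(e,b)$ for which $e\cdot x+b\ge0$ for some $x\in J$. Theorems 2.1 and 3.1 give Theorem 4.2 of KKK, together with the refinement stated after it.

**Corollary 3.2** *For $d$ and $f$ as in Theorem 3.1 and every compact $J\subset\mathbb R^d$,*
$$V(f,J)\le|a_d|\int_{J^*}|w_f(e,b)|\,d(e,b)\le|a_d|\,\|w_f\|_1.$$

A few more lines remove the assumption of compact support. Nothing else in the paper depends on this extension.

**Proposition 3.3** *Let $d$ be odd, and let $f\in\mathcal C^d(\mathbb R^d)$ tend to $0$ at infinity and have integrable partial derivatives of order $d$. Then $w_f$ is defined almost everywhere and is integrable, and the conclusions of Theorem 3.1 and Corollary 3.2 hold.*

This class contains the one considered by Kainen, Kůrková and Vogt (2007), in which the derivatives of order less than $d$ vanish at infinity and those of order $d$ decay as $|x|^{-(d+1+\varepsilon)}$.

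## 4 Rates of approximation by neural networks

The passage from variation to rates uses the following result of Maurey, Jones and Barron (see Barron, 1993, Lemma 1). It plays no part in sections 2 and 3.

**Theorem 4.1** *Let $\mathcal G$ be a subset of a Hilbert space whose elements have norm at most $B$, and let $f$ belong to its closed convex hull. For every $c>B^2-\|f\|^2$ and every $n\ge1$, some convex combination $f_n$ of $n$ elements of $\mathcal G$ satisfies $\|f-f_n\|^2\le c/n$.*

Call a measurable function $\sigma:\mathbb R\to\mathbb R$ *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Let $\|\cdot\|_2$ be the norm of $\mathcal L_2(J)$, let $\lambda_d$ be Lebesgue measure, and put
$$B_f=|a_d|\,\lambda_d(J)^{1/2}\int_{J^*}|w_f(e,b)|\,d(e,b).$$
We recover Theorem 5.1 of KKK.

**Corollary 4.2** *Let $d$, $f$ and $J$ be as in Corollary 3.2, let $\sigma$ be bounded and sigmoidal, and let $c>B_f^2-\|f\|_2^2$. For every $n\ge1$, some network with $n$ hidden $\sigma$-perceptrons and a linear output computes a function $f_n$ with $\|f-f_n\|_2\le\sqrt{c/n}$.*

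## 5 Discussion

After integration in $b$, formula (1) becomes the classical inversion formula for the Radon transform in odd dimensions. The plane wave decomposition quoted by KKK is that same formula written for distributions. Our proof should therefore be compared with complete proofs of Radon inversion. There are three standard ones.

The Fourier proof (see e.g. Natterer, 1986) remains in use for integral representations of networks (Li & Wang, 2026). It is brief because it reduces one inversion theorem to another. It needs the slice theorem and Fourier inversion both in $\mathbb R^d$ and on the line. For $\mathcal C^d$ functions it also needs a further step, such as Plancherel's theorem or smoothing, since the bound $\hat f(\xi)=\mathcal O(|\xi|^{-d})$ does not give integrability.

The potential-theoretic proof (John, 1955; Kainen, Kůrková & Vogt, 2000, 2010) writes $|x|$ as an integral of plane waves. It then computes the iterated Laplacians of $|x|$ and applies Green's identity outside a shrinking ball. Finally, it converts Laplacians into normal derivatives under the hyperplane integrals. Lyons and Zumbrun (2018) gave a concise version of this method for the Cramér–Wold theorem.

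The closest to our proof is the mean value method of Funk, Radon and Helgason (Radon, 1917; Helgason, 1999), especially in the form given by Rubin (2012, Proposition 7.1). There the mean of the integrals of $f$ over the hyperplanes at distance $r$ from $x$ is expressed as an Abel-type integral of the spherical means of $f$. A polynomial in $r$ is split off, the remainder is differentiated $d-1$ times, and $r$ is sent to $0$.

We take the averaging over rotations from that method and replace all its later steps by Lemma 6.1. No integral equation has to be derived or solved, and there is no remainder or singularity to estimate. The argument works directly with $d$ derivatives and needs no separate treatment of $d=1$. It also shows the role of parity: for even $d$ the constant in Lemma 6.1 is zero, so the integral in (1) vanishes identically. The three methods above yield other formulas for even $d$, which we do not pursue.

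The ingredients of the lemma are classical. Identity (2) below is a differentiated form of Frullani's integral, and testing on a Gaussian is a usual way to find a constant. In the background is the known fact that a rotation-invariant distribution homogeneous of degree $-d$ is a multiple of the delta distribution (for homogeneous distributions see Gel'fand & Shilov, 1964), although we do not use it. Our contribution is the derivation of (1) by differentiating (2), of which we know no earlier instance.

For Theorem 2.1 we keep the Riemann sums that KKK use for continuous activation functions. They reach $\vartheta$ by passing to logistic sigmoids, using equicontinuity, and returning through staircase functions. We apply the sums to $\vartheta$ itself. Related bounds were obtained by a probabilistic argument (Barron, 1992) and by Bochner integration (Kainen & Kůrková, 2009).

## 6 Proofs

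We begin with the only lemma. Write $u=(1,0,\dots,0)$, and let $\partial_1=D_u$ be the derivative in the first coordinate. A function is *radial* if its value at $y$ depends only on the Euclidean norm $|y|$.

**Lemma 6.1** *For every positive integer $d$ there is a constant $c_d$ such that*
$$\int_{y_1\le0}\partial_1^dg(y)\,dy=c_d\,g(0)$$
*whenever $g\in\mathcal C^d(\mathbb R^d)$ is radial and compactly supported, or $g(y)=\exp(-|y|^2)$. If $d=2k+1$, then $c_d=(-\pi)^k(2k)!/k!$.*

**Proof.**
Put $m(t)=g(tu)$, so that $g(y)=m(|y|)$. For $y\ne0$, the fundamental theorem of calculus gives
$$\int_0^\infty(\partial_1g)(ry)\,dr=\frac{y_1}{|y|}\int_0^\infty m'(r|y|)\,dr=-g(0)\,\frac{y_1}{|y|^2}.\tag{2}$$
Differentiate $d-1$ times with respect to $y_1$:
$$\int_0^\infty(\partial_1^dg)(ry)\,r^{d-1}\,dr=-g(0)\,\partial_1^{d-1}\Big(\frac{y_1}{|y|^2}\Big).\tag{3}$$
This is allowed because, for $y$ bounded away from $0$, each integrand that occurs is continuous and bounded by a constant times $\exp(-r)$.

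Integrate (3) over the hemisphere $\{|y|=1,\ y_1\le0\}$. The left side becomes $\int_{y_1\le0}\partial_1^dg$, written in polar coordinates. The right side becomes $g(0)$ times a number $c_d$ that does not depend on $g$.

To find $c_d$, take $g(y)=\exp(-|y|^2)$. The variables separate, so
$$c_d=\pi^{(d-1)/2}\,\frac{d^{\,d-1}}{dt^{\,d-1}}\exp(-t^2)\Big|_{t=0}.$$
For $d=2k+1$, the power series of $\exp(-t^2)$ shows that this equals $(-\pi)^k(2k)!/k!$. □

**Proof of Theorem 3.1.**
Fix $x$. The hyperplanes $H_{eb}$ with $e\cdot x+b\ge0$ fill the half-space $\{x+z;\ e\cdot z\le0\}$. By Fubini's theorem, the inner integral in (1) therefore equals
$$I(e)=\int_{e\cdot z\le0}D_e^df(x+z)\,dz.$$
Let $dA$ be the invariant probability measure on the orthogonal group $O(d)$, and put
$$g(y)=\int_{O(d)}f(x+Ay)\,dA.$$
Then $g$ is radial, compactly supported and of class $\mathcal C^d$. Moreover, $g(0)=f(x)$ and $\partial_1^dg(y)=\int_{O(d)}(D_{Au}^df)(x+Ay)\,dA$.

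Apply Lemma 6.1, exchange the integrals and substitute $z=Ay$, so that $y_1=Au\cdot z$. Since $Au$ is uniformly distributed on the sphere,
$$c_d\,f(x)=\int_{y_1\le0}\partial_1^dg(y)\,dy=\int_{O(d)}I(Au)\,dA=\frac1{\omega_d}\int_{S^{d-1}}I(e)\,de.$$
For $d=2k+1$ we have $\omega_d=2(4\pi)^kk!/(2k)!$. Hence $c_d\,\omega_d=2(-1)^k(2\pi)^{2k}=1/a_d$. □

**Proof of Theorem 2.1.**
Let $\varepsilon>0$, and take $\rho$ with $1+|x|\le\rho$ on $J$. For $\eta>0$, the band
$$Z_x=\{(e,b)\in S^{d-1}\times\mathbb R;\ |e\cdot x+b|\le\rho\eta\}$$
has measure $2\rho\eta\,\omega_d$, whatever $x$ is. Since $w$ is integrable, we can choose $\eta$ so that $\int_{Z_x}|w|<\varepsilon$ for all $x$, and $T$ so that $\int_{|b|>T}|w|<\varepsilon$.

Partition $S^{d-1}\times[-T,T]$ into finitely many nonempty Borel sets $P_i$ of diameter at most $\eta$. Pick $(e_i,b_i)\in P_i$ and put $v_i=\int_{P_i}w$. Then $\sum_i|v_i|\le\|w\|_1$.

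For $x\in J$ and $(e,b)\in P_i$, the numbers $e\cdot x+b$ and $e_i\cdot x+b_i$ differ by at most $\rho\eta$. So they have the same sign unless $(e,b)\in Z_x$. Hence for all $x\in J$
$$\Big|f(x)-\sum_iv_i\,\vartheta(e_i\cdot x+b_i)\Big|\le\int_{Z_x}|w|+\int_{|b|>T}|w|<2\varepsilon.\qquad\square$$

**Proof of Corollary 3.2.**
For $x\in J$, the integrand in (1) vanishes outside $J^*$. Apply Theorem 2.1 to the function $w$ equal to $a_dw_f$ on $J^*$ and to $0$ elsewhere. □

**Proof of Proposition 3.3.**
By Fubini's theorem, for each $e$ the integral $w_f(e,b)$ exists for almost all $b$, and $\int|w_f(e,b)|\,db\le\|D_e^df\|_1$. This bound is uniform in $e$, so $w_f$ is integrable.

The average $g$ in the proof of Theorem 3.1 is now a radial $\mathcal C^d$ function that tends to $0$ at infinity and has $\partial_1^dg\in\mathcal L_1(\mathbb R^d)$. It suffices to prove (3) for this $g$ at almost every point of the sphere, since the remaining steps are unchanged.

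Stopping the integral in (2) at $r=T$ and then differentiating gives, for $y\neq0$,
$$\int_0^T(\partial_1^dg)(ry)\,r^{d-1}\,dr=\partial_1^{d-1}\Big(\big(g(Ty)-g(0)\big)\frac{y_1}{|y|^2}\Big).$$
Integrate this against a smooth function $\varphi$ supported in a shell $0<\alpha\le|y|\le\beta$, move the derivatives on the right onto $\varphi$, and let $T\to\infty$. On the right, $g(Ty)\to0$ uniformly on the shell. On the left, dominated convergence applies because
$$\int_{\alpha\le|y|\le\beta}\int_0^\infty|(\partial_1^dg)(ry)|\,r^{d-1}\,dr\,dy=\log(\beta/\alpha)\,\|\partial_1^dg\|_1.$$
Thus the two sides of (3) have the same integral against every such $\varphi$, and so they agree almost everywhere. Both are homogeneous of degree $-d$, so they agree almost everywhere on the sphere. □

**Proof of Corollary 4.2.**
Put $B=|a_d|\int_{J^*}|w_f|$. By the proof of Corollary 3.2, $f|_J$ lies in the uniform closure of $conv\,\mathcal G(B,J)$, and hence in its $\mathcal L_2$-closure. The elements of $\mathcal G(B,J)$ have $\mathcal L_2$-norm at most $B_f$.

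Choose $c'$ with $B_f^2-\|f\|_2^2<c'<c$. Theorem 4.1 gives a sum $\sum_{i=1}^nv_i\vartheta(e_i\cdot x+b_i)$ within $\sqrt{c'/n}$ of $f$. As $s\to\infty$, the functions $\sum_{i=1}^nv_i\sigma(s(e_i\cdot x+b_i))$ converge to this sum boundedly and almost everywhere, and hence in $\mathcal L_2(J)$. For large $s$ they are within $\sqrt{c/n}$ of $f$. □
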